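# Limits of regularization by bounds on trade-offs in vector combinatorial problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiple criteria linear 0-1 problem can be made stable, with no change in its efficient set, by bounding trade-offs. We determine how stable it can be made. Suppose that the problem has $n$ variables, $k\ge2$ criteria and integer coefficients of absolute value at most $M\le n^{(1/4-\varepsilon)n}$, where $\varepsilon>0$ is fixed and $n$ is large. In the worst case, the best stability radius, measured relative to the largest coefficient, has exact order $1/(\min\{k,n\}n^2M^2)$. Bounds on trade-offs attain this order. No system of linear criteria with the same efficient set improves it, whatever the number of criteria. The exponent 2 of $M$ cannot be reduced even for unconstrained problems with two criteria.

**Keywords:** multiple objective optimization, 0-1 programming, bounds on trade-offs, regularization, stability radius

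## 1 Introduction

A scalar linear problem on a finite set acquires no new optimal solutions when its coefficients change slightly. A vector problem may acquire new efficient solutions under arbitrarily small changes. Regularization removes this defect by passing to a stable problem with the same efficient set. Its value depends on the size of the errors that the new problem tolerates, that is, on its stability radius.

Regularization of integer vector problems was developed by Kozeratskaya, Lebedeva and Sergienko [9] and by Emelichev and Yanushkevich [5] (see also Emelichev et al. [4]). Podkopaev [11] replaced the criterion matrix $C$ by $\mathrm BC$, where $\mathrm B$ expresses upper bounds on trade-offs. He found a formula for the stability radius of the resulting problem and observed that a suitable $\mathrm B$ keeps the efficient set and makes the radius positive. His report does not say how large a radius can be secured, or whether criteria not of the form $\mathrm BC$ would secure more. We know of no earlier sharp answer to either question. The recent a priori bounds of Friedlander [7] concern scalar problems with random costs.

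The closest results of another kind concern the size of equivalent scalar objectives (Frank and Tardos [6], Eisenbrand et al. [3]) and the weights of threshold functions (Muroga, Toda and Takasu [10], Håstad [8], Alon and Vu [1]). In particular, weights of size $n^{(1/2+o(1))n}$ always suffice and are sometimes necessary. Such results do not measure the cost of regularization. A scalar 0-1 problem with integer coefficients bounded by $M$ already has relative radius at least $1/(nM)$, and so does every stable vector problem with such coefficients.

We show that unstable problems can be much worse. For $k\ge2$, large $n$ and $M\le n^{(1/4-\varepsilon)n}$, the worst-case relative radius of the best linear regularization has order $1/(\min\{k,n\}n^2M^2)$, with constants depending only on $\varepsilon$ (Theorem 2). The guarantee comes from a routine choice of trade-off bounds (Theorem 1). Our main contribution is a matching example, which applies to all matrices with the same efficient set and any number of rows. For large $M$ we also construct a bicriteria problem on the whole cube whose best relative radius is $M^{-2+o(1)}$ (Theorem 3). Both examples use a variant of the ill-conditioned matrices of [1, 8].

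## 2 The problem statement

We deal with the problem

$$Cx\to\max_{x\in X},\tag{1}$$

where $X\subseteq\{0,1\}^n$, $n\ge2$, and $C\in\mathbf R^{k\times n}$.

Rows of a matrix carry subscripts and columns carry superscripts. The identity matrix is $E$, unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. By $\|A\|_\infty$ we mean the largest absolute value of an entry of $A$. A vector is *ternary* if its entries lie in $\{0,\pm1\}$. We write $y\succ y'$, or $y'\prec y$, if $y\ge y'$ and $y\ne y'$. Logarithms are binary.

For a real matrix $A$ with $n$ columns, put

$$\pi(x,A)=\{x'\in X:\ Ax'\succ Ax\},\qquad P(A)=\{x\in X:\ \pi(x,A)=\emptyset\},\qquad \bar P(A)=X\setminus P(A).$$

Thus $P(A)$ is the efficient set. We always assume that (1) is *nontrivial*, i.e. $P(C)\ne X$.

Let $\Theta$ be the set of nonnegative $k\times k$ matrices $\mathrm B=[\beta_{ij}]$ with unit diagonal. In [11] the number $1/\beta_{ij}$ bounds the trade-off between criteria $i$ and $j$.

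**Definition 1** *For $\mathrm B\in\Theta$, the stability radius $\rho_{\mathrm B}(C)$ is the supremum of the numbers $\delta\ge0$ such that $P(\mathrm B(C+D))\subseteq P(\mathrm BC)$ whenever $\|D\|_\infty<\delta$. We write $\rho(A)=\rho_E(A)$ and call $A$ stable if $\rho(A)>0$.*

By Theorem 1 of [11], if $P(\mathrm BC)\ne X$, then

$$\rho_{\mathrm B}(C)=\min_{x\in\bar P(\mathrm BC)}\ \max_{x'\in\pi(x,\mathrm BC)}\ \min_i\ \frac{\mathrm B_iC(x'-x)}{\|\mathrm B_i\|_1\|x'-x\|_1}.\tag{2}$$

Multiplying a matrix by a positive number multiplies its radius by the same number. We therefore compare matrices by their relative radii.

**Definition 2** *A real matrix $A$ with $n$ columns and any number of rows is equivalent to $C$ if $P(A)=P(C)$. The best relative radius of problem (1) is*

$$r(X,C)=\sup\left\{\frac{\rho(A)}{\|A\|_\infty}:\ A\text{ is equivalent to }C\right\}.$$

*For a positive integer $M$, the worst-case radius $R(n,k,M)$ is the minimum of $r(X,C)$ over all nontrivial problems (1) with $C\in\mathbf Z^{k\times n}$ and $\|C\|_\infty\le M$.*

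This definition covers regularization by bounds on trade-offs. Indeed, let $\hat{\mathrm B}$ have the rows $\mathrm B_i/\|\mathrm B_i\|_1$. Then $\rho_{\mathrm B}(C)=\rho(\hat{\mathrm B}C)$ by (2), and $\|\hat{\mathrm B}C\|_\infty\le\|C\|_\infty$. Hence

$$\rho_{\mathrm B}(C)\le r(X,C)\,\|C\|_\infty\quad\text{whenever } \mathrm B\in\Theta,\ P(\mathrm BC)=P(C).\tag{3}$$

**Lemma 1** *Let $P(A)\ne X$, and let $\mathcal A$ be the convex hull of the rows of $A$.*

*(a) For each $x\in\bar P(A)$ there is $x'\in P(A)$ such that $Ax'\succ Ax$ and $a(x'-x)\ge\rho(A)\|x'-x\|_1$ for all $a\in\mathcal A$.*

*(b) For any $x,x'\in P(A)$ there is $a\in\mathcal A$ with $ax=ax'$.*

*(c) If $A$ is integer and stable, then $\rho(A)\ge1/n$.*

**Proof.** (a) By (2), some $x'\in\pi(x,A)$ satisfies the inequality for every row of $A$, hence for every $a\in\mathcal A$. If $x'$ is not efficient, repeat the step from $x'$. Since $X$ is finite, we reach an efficient solution. Add the inequalities and apply the triangle inequality.

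(b) The vector $A(x'-x)$ either is zero or has entries of both signs.

(c) For $\mathrm B=E$, the fractions in (2) have integer numerators and denominators at most $n$. □

## 3 The guaranteed radius

Put $k^*=\min\{k,n\}$. The following theorem quantifies two known devices. Part (a) adds a small multiple of a sum of criteria to each criterion, as in [5, 11] and in augmented Chebyshev scalarizations [2]. Part (b) uses the determinant argument of [10].

**Theorem 1** *Let problem (1) be nontrivial.*

*(a) If $C$ is integer and $\|C\|_\infty\le M$, then some $\mathrm B\in\Theta$ satisfies*

$$P(\mathrm BC)=P(C),\qquad \rho_{\mathrm B}(C)\ge\frac1{2k^*n^2M}.$$

*(b) For every real $C$ we have $r(X,C)\ge n^{-n/2-1}$.*

**Proof.** (a) Choose a set $J$ of $k^*$ indices such that the rows $C_j$, $j\in J$, span the row space of $C$. Put $\beta=1/(k^*nM+1)$. Let $\beta_{ii}=1$, let $\beta_{ij}=\beta$ for $j\in J\setminus\{i\}$, and let the other entries of $\mathrm B$ be zero.

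Let $z$ be ternary. If $C_iz<0$ for some $i$, then $\mathrm B_iCz\le-1+\beta k^*nM<0$. If $Cz=0$, then $\mathrm BCz=0$. If $Cz\succ0$, then $C_jz\ge1$ for some $j\in J$, so $\mathrm B_iCz\ge\beta$ for every $i$. Thus $\pi(x,\mathrm BC)=\pi(x,C)$ for all $x$, and (2) gives

$$\rho_{\mathrm B}(C)\ge\frac{\beta}{(1+k^*\beta)n}=\frac1{n(k^*nM+1+k^*)}\ge\frac1{2k^*n^2M}.$$

(b) For a real row $a$, consider the polyhedron of rows $b$ such that, for all ternary $z$, we have $bz\ge1$ if $az>0$, and $bz=0$ if $az=0$. It contains a multiple of $a$ and its constraint matrix has rank $n$, so it has a vertex. By Cramer's rule and Hadamard's inequality, a positive multiple of this vertex is an integer row of norm at most $n^{n/2}$. This row has the same sign as $a$ on every ternary vector.

Replacing each row of a matrix in this way preserves the efficient set and, by (2), stability. Apply the replacement to $C$, then use (a), then apply the replacement again. We obtain a stable equivalent integer matrix of norm at most $n^{n/2}$. Lemma 1(c) completes the proof. □

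## 4 The auxiliary construction

We need a short system of inequalities with 0-1 coefficients that forces one coefficient of a linear form to be about $M$ times the margin in the inequalities. Step 1 below adapts the construction of Håstad [8] and Alon and Vu [1], in which a matrix indexed by subsets becomes triangular in a suitable basis. We give all details because we also need a prescribed size $M$, integrality and a balance of signs.

**Lemma 2** *Let $N$ and $M$ be positive integers with $4\le M\le(N/512)^{N/2}$. For some $d$ with $2\le d\le N+12\log N$ there exist a row $v\in\mathbf Z^d$, an index $l$, and, for $t=1,\dots,d$, vectors $f^t\in\{0,1\}^d$, signs $\sigma_t=\pm1$ and numbers $\lambda_t\ge0$ such that*

$$vf^t=\sigma_t,\qquad \sum_t\lambda_t\sigma_tf^t=e_l,\qquad \sum_t\lambda_t\sigma_t=0,\tag{4}$$

$$\|v\|_\infty\le M-1,\qquad |v\mathbf 1|\le M-1,\qquad h:=v_l=\sum_t\lambda_t\ge M/11.\tag{5}$$

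**Proof.** For a nonsingular matrix $F$, put

$$\kappa(F)=\max\{\|w\|_\infty:\ \|Fw\|_\infty\le1\}.$$

This is the largest $\ell_1$ norm of a row of $F^{-1}$. Call $F$ *admissible* if it is a 0-1 matrix with determinant $\pm1$ and $\|Fw\|_\infty\le1$ implies $|\sum_jw_j|\le\kappa(F)$.

*Step 1. Admissible matrices with rapidly growing $\kappa$.* We define a matrix $F^{(q)}$ of each order $q\ge1$, with rows and columns numbered $0,\dots,q-1$. Identify a number $i$ with the set of positions of its binary ones, and let $|i|$ be the size of this set. For $w\in\mathbf R^q$ use the change of variables

$$u_i=\sum_{j\supseteq i}w_j,\qquad w_j=\sum_{i\supseteq j}(-1)^{|i|-|j|}u_i,$$

where all indices are less than $q$. It is unimodular, and

$$\|u\|_\infty\le q\|w\|_\infty,\qquad \|w\|_\infty\le q\|u\|_\infty.\tag{6}$$

Call $i$ *heavy* if $|i|\ge4$. The least heavy number is 15. If $i$ is not heavy or $i=15$, define row $i$ by $F^{(q)}_iw=u_i$.

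Otherwise let $p$ be the largest heavy number below $i$. The highest position in which $i$ and $p$ differ belongs to $i$. All lower positions belong to $p$, since filling them with ones gives a heavy number below $i$. Hence $S=i\cap p$ has $|i|-1$ elements. Define

$$F^{(q)}_iw=u_i+\sum\{w_j:\ j\supseteq p\setminus i,\ |S\setminus j|\text{ is odd}\}.$$

No $j$ in the last sum contains $i$, so this is a 0-1 row. Let $j_b$ be the binary digit of $j$ in position $b$. The indicator of "$|S\setminus j|$ is odd" equals $\frac12-\frac12\prod_{b\in S}(2j_b-1)$. Expanding the product, we get

$$F^{(q)}_iw=u_i-2^{|i|-2}u_p+\sum_{j\subsetneq p}\omega_{ij}u_j,\qquad \omega_{ij}\in\mathbf Z,\quad|\omega_{ij}|\le2^{|i|-3},\tag{7}$$

with coefficients independent of $q$. In the variables $u$ the matrix is therefore triangular with unit diagonal, so $\det F^{(q)}=\pm1$ and $\kappa(F^{(q)})\ge1$. Row 0 consists of ones. Hence $F^{(q)}$ is admissible.

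Let $\eta_q$ be the maximum of $\|u\|_\infty$ subject to $\|F^{(q)}w\|_\infty\le1$. For $i=q$, the right side of (7) has at most $q$ terms besides $u_i$, with coefficients of absolute value at most $q$. Thus $\eta_{q+1}\le1+q^2\eta_q\le(q+1)^2\eta_q$. By (6),

$$\kappa(F^{(q+1)})\le(q+1)^4\kappa(F^{(q)}).\tag{8}$$

The hypothesis implies $N>512$. Solve $F^{(N)}w=e_{15}$. Then $u_{15}=1$, and $u_i=0$ if $i$ is not heavy. Let $p<i$ be consecutive heavy numbers, and suppose that $\sum_{j<p}|u_j|\le|u_p|$, as is true for $p=15$. Then (7) gives

$$|u_i|\ge2^{|i|-3}|u_p|\ge2|u_p|\ge\sum_{j<i}|u_j|.$$

By induction,

$$\eta_N\ge\prod_{15<i<N,\ i\text{ heavy}}2^{|i|-3}\ \ge\prod_{0\le i<N}2^{|i|-3}.$$

The last inequality holds because the factors for $i=0$ and $i=15$ have product $1/4$, and the other added factors are at most 1.

Position $b$ holds a one in at least $(N-2^b)/2$ of the numbers $0,\dots,N-1$. Summing over $0\le b<\lceil\log N\rceil$ gives $\sum_{i<N}|i|\ge\frac N2\log N-N$. Consequently,

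$$\kappa(F^{(N)})\ge\frac{\eta_N}N\ge\frac{(N/256)^{N/2}}N>(N/512)^{N/2}\ge M.\tag{9}$$

*Step 2. Adjusting the size.* Put $K=\lfloor M/2\rfloor-1\ge1$. Since $\kappa(F^{(1)})=1$, relations (8) and (9) provide $q<N$ with $K/N^4<\kappa(F^{(q)})\le K$.

Let $F$ be admissible, with $\kappa=\kappa(F)$ attained at coordinate $w_j$. Add three variables $w',w'',w'''$ and three rows

$$w_j+w',\qquad w_j+w'',\qquad w'+w''+w'''.$$

The determinant is unchanged and $\kappa$ becomes $2\kappa+3$. When all rows have absolute value at most 1, the sum of all variables has absolute value at most $\kappa+1$. So the new matrix is admissible.

Start from $F^{(q)}$ and repeat this operation as long as $2\kappa+3\le K$. There are at most $4\log N$ repetitions. We end with an admissible matrix $F$ of order $d-1$, where $d\le N+12\log N$, and with $\kappa\le K<2\kappa+3$. Hence

$$2\kappa+2\le M\le4\kappa+7\le11\kappa.$$

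*Step 3. Choosing the signs.* Number the rows and columns of $F$ from 1 to $d-1$. Choose $l$ so that row $l$ of $F^{-1}$, say $(\nu_1,\dots,\nu_{d-1})$, has $\ell_1$ norm $\kappa$. Put $\nu_d=-\sum_{t<d}\nu_t$ and write $\nu_t=\sigma_t\lambda_t$ with $\sigma_t=\pm1$, $\lambda_t\ge0$.

Let $f^t=(F_t,1)^{\mathsf T}$ for $t<d$, and $f^d=e_d$. Let $w$ be the integer solution of $F_tw=\sigma_t-\sigma_d$, $t<d$, and put $v=(w^{\mathsf T},\sigma_d)$. Then (4) holds. Admissibility gives $\|v\|_\infty\le2\kappa$ and $|v\mathbf 1|\le2\kappa+1$. Multiplying the middle equality of (4) by $v$ gives $v_l=\sum_t\lambda_t\ge\kappa$. This proves (5). □

By (4) and (5), the numbers $\lambda_t$ with $\sigma_t=1$ sum to $h/2$, and so do those with $\sigma_t=-1$.

## 5 The worst-case radius

We place one copy of $v$ in the first criterion and a copy of $-v$ in each of the others. In any equivalent matrix, the two amplifications by $h$ will multiply.

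**Lemma 3** *Let $N,M$ be as in Lemma 2, and let the integers $k\ge2$, $m\ge1$ and $n$ satisfy $n\ge2N+24\log N+2m+2k$. Then*

$$R(n,k,M)\le\frac{242}{(k-1)m^2M^2}.$$

**Proof.** Take the objects of Lemma 2 and put $g=E^2+\dots+E^k\in\mathbf R^k$. Divide the $n$ variables into groups and define the columns of $C$ as follows.

| Group | Number of variables | Columns of $C$ |
|---|---|---|
| $V'$ | $d$ | $v_1E^1,\dots,v_dE^1$ |
| $V''$ | $d$ | $-v_1g,\dots,-v_dg$ |
| $W$ | $m$ | all equal to $(h+1)g$ |
| $S^+$ | $k-2$ | $E^3,\dots,E^k$ |
| $S^-$ | $k-2$ | $-E^3,\dots,-E^k$ |
| balancing variable | 1 | $(1+v\mathbf 1)(g-E^1)$ |
| $O$ | the rest, at least $m$ | zero |

By (5), $C$ is integer and $\|C\|_\infty\le M$. The vector

$$C\mathbf 1=-E^1+(m(h+1)+1)g$$

has entries of both signs. Put

$$X=\{0,\mathbf 1\}\cup\{x\in\{0,1\}^n:\ Cx\prec0\ \text{ or }\ Cx\prec C\mathbf 1\}.$$

Then $P(C)=\{0,\mathbf 1\}$. The problem is nontrivial, since $C$ has the column $-hg\prec0$.

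Let $A$ be equivalent to $C$, and put $\rho=\rho(A)$. By Lemma 1(b), some convex combination $a$ of its rows satisfies $a\mathbf 1=0$. For $x\in\{0,1\}^n$ let $\mu(x)=\min\{\|x\|_1,n-\|x\|_1\}$. Lemma 1(a) yields

$$ax\le-\rho\mu(x)\quad\text{if } Cx\prec0\text{ or }Cx\prec C\mathbf 1.\tag{10}$$

Applying (10) to $\mathbf 1-x$, we get

$$ax\ge\rho\mu(x)\quad\text{if } Cx\succ0.\tag{11}$$

Identify 0-1 vectors with sets of variables, and write $a(Y)$ and $C(Y)$ for the values on a set $Y$. Put $\gamma=\rho m$. If $Y$ contains $O$ and is disjoint from $W$, then $\rho\mu(Y)\ge\gamma$. Let $Y'_t\subseteq V'$ and $Y''_t\subseteq V''$ be the copies of the support of $f^t$. Let $l'\in V'$ and $l''\in V''$ be the copies of $l$.

*Step 1.* By (11), $a_j+a(O)\ge\gamma$ for $j\in S^+$. By (10), $a_j+a(O)\le-\gamma$ for $j\in S^-$. Hence

$$a(S^+)-a(S^-)\ge2(k-2)\gamma.$$

*Step 2.* If $\sigma_t=1$, then $C(Y''_t\cup S^+\cup O)=-E^2$, so

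$$a(Y''_t)\le-\gamma-a(S^+)-a(O).$$

If $\sigma_t=-1$, then $C(Y''_t\cup S^-\cup O)=E^2$, so

$$-a(Y''_t)\le-\gamma+a(S^-)+a(O).$$

Add these inequalities with weights $\lambda_t$. By (4) the terms $a(O)$ cancel, and

$$a_{l''}\le-h\gamma-\frac h2\bigl(a(S^+)-a(S^-)\bigr)\le-(k-1)h\gamma.$$

*Step 3.* For $j\in W$ we have $C(\{l'',j\})=g\succ0$, so $a_j\ge-a_{l''}$. Therefore $a(W)\ge(k-1)mh\gamma$.

*Step 4.* If $\sigma_t=1$, then $C(Y'_t)=E^1$, so $a(Y'_t)\ge0$. If $\sigma_t=-1$, then $C(Y'_t\cup W)=C\mathbf 1-g\prec C\mathbf 1$, so $-a(Y'_t)\ge a(W)$. Adding with weights $\lambda_t$, we obtain

$$\|A\|_\infty\ge a_{l'}\ge\frac h2\,a(W)\ge\frac12(k-1)m^2h^2\rho.$$

It remains to use $h\ge M/11$. □

**Theorem 2** *(a) For every $\varepsilon\in(0,1/4)$ there are constants $c$ and $n_0$ such that, for all $n\ge n_0$, $k\ge2$ and $1\le M\le n^{(1/4-\varepsilon)n}$,*

$$\frac1{2\min\{k,n\}\,n^2M^2}\ \le\ R(n,k,M)\ \le\ \frac{c}{\min\{k,n\}\,n^2M^2}.$$

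*(b) Uniformly in $k\ge2$ and $M\ge n^{n/4}$, we have $\log R(n,k,M)=-\frac n2\log n+O(n)$ as $n\to\infty$.*

**Proof.** Both lower bounds follow from Theorem 1 and (3). For the upper bounds, note that $R$ is nonincreasing in each argument. Indeed, $r(X,C)$ does not change when we add a zero row to $C$, or add a variable that vanishes on $X$.

(a) First let $M\ge4$. Put

$$N=\lfloor(1/2-\varepsilon)n\rfloor,\qquad m=\lfloor\varepsilon n/4\rfloor,\qquad k'=\min\{k,m\}.$$

For large $n$ we have $k'\ge2$ and $2N+24\log N+2m+2k'\le n$. We also have

$$\log\bigl((N/512)^{N/2}\bigr)=(1/4-\varepsilon/2)\,n\log n-O(n)\ge\log M.$$

So Lemma 3 applies with $k'$ criteria. For large $n$ we have $m\ge\varepsilon n/5$ and $k'-1\ge\varepsilon k^*/10$, which gives the required bound.

For $M\le3$ we use the inequality $R(4n,k,1)\le R(n,k,4)$. To prove it, replace each variable by four variables that are equal on the feasible set, and split each column into four ternary columns. Let $A$ be equivalent to the new criterion matrix. Adding its columns within each quadruple gives a matrix $A'$ equivalent to the old one. We have $\rho(A')=4\rho(A)$ by (2), and $\|A'\|_\infty\le4\|A\|_\infty$. This proves the inequality. Hence $R(n,k,M)\le R(\lfloor n/4\rfloor,k,4)$, and the case already treated applies.

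(b) Apply Lemma 3 with two criteria, $m=1$, $N=\lfloor n/2-13\log n\rfloor$ and the coefficient bound $M_0=\lfloor(N/512)^{N/2}\rfloor$. Its hypotheses hold for large $n$. Since $M_0\le n^{n/4}\le M$, we get $R(n,k,M)\le242/M_0^2$. Finally, $\log M_0=\frac n4\log n-O(n)$. □

The level $n^{-n/2}$ in (b) is the one familiar from [1, 8]. The new point is that two criteria reach it with coefficients of size $n^{n/4}$. It follows that the range of $M$ in (a) cannot be extended to $n^{(1/4+\varepsilon)n}$.

**Corollary 1** *Let $n,k,M,c$ be as in Theorem 2(a), and consider nontrivial problems (1) with $C\in\mathbf Z^{k\times n}$, $\|C\|_\infty\le M$. Every such problem has a stable equivalent integer matrix of norm at most $2k^*nM^2$. For some such problem, every stable equivalent integer matrix has norm at least $k^*nM^2/c$, and every $\mathrm B\in\Theta$ with $P(\mathrm BC)=P(C)$ has $\rho_{\mathrm B}(C)\le c/(k^*n^2M)$.*

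**Proof.** For the first assertion take $\beta^{-1}\mathrm BC$ from the proof of Theorem 1(a). Its norm is at most $(\beta^{-1}+k^*)M\le2k^*nM^2$. For the second, take a problem attaining $R(n,k,M)$ and apply Lemma 1(c) and (3). □

## 6 The unconstrained problem

The feasible set in Lemma 3 was designed for the proof. We now take $X=\{0,1\}^n$. A nontrivial scalar problem on this set has $r(X,C)=1$, because each coefficient may be replaced by its sign. With two criteria the quadratic loss returns.

**Theorem 3** *There is an absolute constant $c$ with the following property. For every sufficiently large $M$ and every $n\ge c\log M/\log\log M$, there is $C\in\mathbf Z^{2\times n}$ with $\|C\|_\infty\le M$ such that problem (1) on $X=\{0,1\}^n$ is nontrivial and*

$$r(X,C)\le M^{-2+c/\log\log M}.$$

**Proof.** We arrange that the inefficient solutions form faces of the cube, no two of which meet or are adjacent. This will force every equivalent matrix to use the same improving directions.

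Put $N=\lceil3\log M/\log\log M\rceil$ and $M_0=\lfloor4^{-21N}M\rfloor$. For large $M$ we have $4\le M_0\le(N/512)^{N/2}$. Take the objects of Lemma 2 for $N$ and $M_0$, and put $T=2d$.

Define a ternary $T\times T$ matrix $G$ and numbers $\chi_1,\dots,\chi_T$ by

$$G^t=\begin{pmatrix}\sigma_tf^t\\-e_l\end{pmatrix},\quad\chi_t=1,\qquad G^{d+t}=\begin{pmatrix}0\\\sigma_tf^t\end{pmatrix},\quad\chi_{d+t}=0\qquad(t=1,\dots,d).$$

Put

$$\Gamma=\begin{pmatrix}v&0\\0&v\end{pmatrix}\in\mathbf Z^{2\times T},\qquad b=\begin{pmatrix}-1\\h+1\end{pmatrix}.$$

By (4) and (5),

$$\Gamma G^t+\chi_tb=(0,1)^{\mathsf T}\qquad(t=1,\dots,T).\tag{12}$$

*Step 1. A subspace with few ternary vectors.* Let $\Delta$ be the power of two with $T\le\Delta<2T$, so $\Delta\ge4$. Let $H$ consist of $T$ columns of a Hadamard matrix of order $\Delta$. Its entries are $\pm1$ and $H^{\mathsf T}H=\Delta E$. Consider vectors

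$$z=(z_0,s,y,p,q,\tau^1,\tau^2,\tau^3),\qquad z_0\in\mathbf R,\quad s,y,p,q\in\mathbf R^T,\quad\tau^1,\tau^2,\tau^3\in\mathbf R^\Delta.$$

Their dimension is $n_1=1+4T+3\Delta\le20d$, which is at most $21N$ for large $M$. Let $L$ be the subspace given by

$$s=3y+G(p+q),\qquad\tau^1=Hp,\qquad\tau^2=-Hq,\qquad\tau^3=H(q-p).\tag{13}$$

It contains the set $Z$ of the following $3T$ ternary vectors, where $t=1,\dots,T$:

$$\begin{aligned}
z^{t,1}&=(\chi_t,\ G^t,\ 0,\ e_t,\ 0,\ H^t,\ 0,\ -H^t),\\
z^{t,2}&=(\chi_t,\ G^t,\ 0,\ 0,\ e_t,\ 0,\ -H^t,\ H^t),\\
z^{t,3}&=(\chi_t,\ G^t,\ G^t,\ -e_t,\ -e_t,\ -H^t,\ H^t,\ 0).
\end{aligned}$$

We claim that every ternary $z\in L$ agrees, outside coordinate $z_0$, with an element of $Z\cup(-Z)\cup\{0\}$. Indeed, $\Delta\|p\|_2^2=\|\tau^1\|_2^2\le\Delta$, so $\|p\|_2\le1$. Likewise $\|q\|_2\le1$ and $\|q-p\|_2\le1$. Hence $(p,q)$ is one of $(0,0)$, $\pm(e_t,0)$, $\pm(0,e_t)$, $\pm(e_t,e_t)$. The congruence $s\equiv G(p+q)\pmod 3$ determines the ternary vector $s$, and then (13) determines $y,\tau^1,\tau^2,\tau^3$. This proves the claim.

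Any two distinct vectors of $Z$ have opposite nonzero entries in at least two coordinates. To see this, choose a block $\tau^i$ in which both are nonzero. If they have the same index $t$, they are opposite throughout this block. Otherwise they are orthogonal there, and so are opposite in $\Delta/2\ge2$ coordinates.

*Step 2. The criteria.* Write (13) as $Uz=0$. The integer matrix $U$ has fewer than $n_1$ rows and $\|U\|_\infty\le3$. Choose a row $\zeta$ with independent uniform entries in $\{1,\dots,3^{n_1}\}$. For a fixed ternary $z\notin L$, the probability of $\zeta Uz=0$ is at most $3^{-n_1}$. There are fewer than $3^{n_1}$ such vectors. So there is an integer row $\xi=\zeta U$ with $\|\xi\|_\infty\le3n_13^{n_1}$ that vanishes on $L$ and on no ternary vector outside $L$. Define $C$ by

$$Cz=\Gamma s+z_0b+n_1M_0\,(\xi z)\,(1,-1)^{\mathsf T}.$$

For large $M$,

$$\|C\|_\infty\le M_0\bigl(1+3n_1^23^{n_1}\bigr)\le4^{21N}M_0\le M.$$

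Let $z$ be ternary. We have $\|\Gamma s+z_0b\|_\infty\le(d+1)M_0<n_1M_0$. So if $z\notin L$, the two entries of $Cz$ have opposite signs. If $z\in L$, then Step 1 and (12) give

$$Cz=\alpha\,(0,1)^{\mathsf T}+\theta b,$$

where $\alpha\in\{0,\pm1\}$, $\theta\in\mathbf Z$, and $z$ is obtained from $\alpha$ times a vector of $Z$ by adding $\theta$ to coordinate $z_0$. For $\theta\ne0$ the entries again have opposite signs, because $h\ge1$. Therefore $Cz\succ0$ if and only if $z\in Z$.

With a suitable $c$ we have $n\ge n_1$. Add $n-n_1$ zero columns to $C$, and extend the vectors of $Z$ by zeros. For a ternary $z$, put

$$Q(z)=\{x\in\{0,1\}^n:\ x+z\in\{0,1\}^n\}.$$

This is the face of the cube on which $x_j=0$ if $z_j=1$, and $x_j=1$ if $z_j=-1$. We have shown that

$$\bar P(C)=\bigcup_{z\in Z}Q(z).$$

By Step 1, any two of these faces are at Hamming distance at least 2.

*Step 3. An equivalent matrix must respect $Z$.* Let $A$ be equivalent to $C$, and put $\rho=\rho(A)$. Each vector of $Z$ has an entry $-1$ in one of the blocks $\tau^i$. So both the zero vector and the unit vector of coordinate $z_0$ are efficient. By Lemma 1(b), some convex combination $a$ of the rows of $A$ has $a_0=0$. We show that

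$$az\ge\rho\qquad\text{for all }z\in Z.\tag{14}$$

Let $x$ maximize $ax$ on $Q(z)$. By Lemma 1(a) there is a ternary $z'$ with $x\in Q(z')$, $Az'\succ0$ and $az'\ge\rho$. Every point of $Q(z')$ is then inefficient. The face $Q(z')$ is connected by edges of the cube and meets $Q(z)$, so $Q(z')\subseteq Q(z)$. This means that $z'_j=z_j$ whenever $z_j\ne0$. Hence $x+z'-z\in Q(z)$. By the choice of $x$ we have $a(z'-z)\le0$, and (14) follows.

*Step 4. The estimate.* Let $a^s$ and $a^y$ be the parts of $a$ in the blocks $s$ and $y$. Write $3a^s+a^y=(a',a'')$ with $a',a''\in\mathbf R^d$. Since

$$z^{t,1}+z^{t,2}+z^{t,3}=(3\chi_t,\ 3G^t,\ G^t,\ 0,\dots,0)$$

and $a_0=0$, inequality (14) gives $(a',a'')G^t\ge3\rho$ for all $t$. Thus

$$\sigma_ta''f^t\ge3\rho,\qquad\sigma_ta'f^t\ge a''_l\qquad(t=1,\dots,d).$$

Adding each family with weights $\lambda_t$ gives $a''_l\ge3h\rho$ and $a'_l\ge ha''_l\ge3h^2\rho$. On the other hand, $a'_l\le4\|A\|_\infty$. Therefore

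$$\frac{\rho}{\|A\|_\infty}\le\frac4{3h^2}\le\frac{162}{M_0^2}=M^{-2+O(1/\log\log M)}.\qquad\square$$

If $n=M^{o(1)}$, then Theorem 1(a) and (3) show that these problems have $r(X,C)=M^{-2+o(1)}$.

The bound of Theorem 3 also holds for bicriteria path and spanning tree problems on a chain of $n$ pairs of parallel edges. There the feasible vectors are $(x,\mathbf 1-x)$, $x\in\{0,1\}^n$, and we use the matrix $(C,0)$. If $(A',A'')$ is equivalent to it, then $A'-A''$ is equivalent to $C$ on the cube, with twice the radius and at most twice the norm.

## 7 Conclusion

In the range of Theorem 2(a), regularization by bounds on trade-offs is optimal in the worst case, up to a constant factor, among all linear reformulations in the same variables that preserve the efficient set. One common value of the finite trade-off bounds is enough. Neither additional criteria nor criteria unrelated to the original ones improve the order of the radius.

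Stability nevertheless has a cost. By Corollary 1, integer coefficients of size $M$ may have to be replaced by coefficients of order $\min\{k,n\}\,nM^2$, so the number of their digits roughly doubles. By Theorem 3 and Lemma 1(c), this doubling occurs asymptotically even with two criteria and no constraints.

We have not determined the best constant in Theorem 2(a), or the exact dependence of the worst-case radius on $n$ and $k$ for the unconstrained problem.
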